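\documentclass[11pt]{article}

\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\SIG}{\ensuremath{\mathbf{SIG}}}
\newcommand{\LDEL}{\ensuremath{\mathbf{LDEL}}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hK}{\hat{\mathcal{K}}}
\newcommand{\tot}{\leftrightsquigarrow}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\stackrel{#1}{\rightarrow}}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

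\title{From consistent sets to runs:\\ A short completeness proof for a dynamic epistemic logic\\ of imperfect information games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang axiomatized a dynamic epistemic logic of deterministic turn-based games with imperfect information, for finitely many players, actions and information pieces and any fixed observation model. We give a short proof of their theorem. We take maximal consistent sets as game states and show that the product update preserves the existence lemma for knowledge. The truth lemma then follows by ordinary induction on formulas. Neither bisimulation nor the construction of canonical predecessors for perfect recall is needed. We obtain soundness and strong completeness of the original proof system, both for the dynamic semantics over all game structures and for normal epistemic temporal models.
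\end{abstract}

\section{Introduction}

\subsection{Knowledge computed from the rules of a game}

Suppose that player 1 plays $a$ or $b$, and that the rules give player 2 the same information at the two resulting states. Does player 2 know where she is? That depends on what she knew before, and on whether she can tell $a$ from $b$. \citet{LW15} keep these ingredients apart. A \emph{game structure} lists the moves and the information supplied by the rules, an \emph{epistemic model} $\M$ records the present uncertainty of the players, and an \emph{observation model} $\U$ says which actions look alike to whom. The uncertainty one move later is a product $\M\otimes\U$, and a formula $[a]\phi$ is evaluated by passing to this product. Their main theorem (Theorem~33) says that a proof system called \SIG\ is sound and complete for this semantics.

The difficulty lies in the action modalities. They cannot be translated away, since the effect of a move depends on the game. They also obstruct the usual truth lemma, since evaluating $[a]\phi$ takes us out of the canonical model. Li and Wang find their way back to it in three steps.
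\begin{enumerate}
\item They show that the canonical model for an auxiliary static semantics is \emph{normal} (Lemma~31). The hardest condition is perfect recall, for which a given maximal consistent set must be supplied with a predecessor in a given epistemic class.
\item They show that the update of a normal model is bisimilar, at corresponding points, to the model itself (Lemma~24).
\item They show that this bisimilarity survives further updates and preserves truth (Proposition~18), so that static truth can be converted into dynamic truth (Theorem~25).
\end{enumerate}
The proof in this paper uses none of these steps.

\subsection{The idea behind the proof}

There is no need to return to the canonical model. Take the maximal consistent sets as the states of a game. Each world $w$ of an epistemic model over this game then carries a set of formulas, namely its game state $f(w)$. With $\hK_i$ for `player $i$ considers it possible that', call the model \emph{faithful} if
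\[
\hK_i\phi\in f(w)\iff \phi\in f(v)\text{ for some }v\sim_i w
\]
always holds. This is all that the knowledge case of a truth lemma requires. The canonical model is faithful by the textbook argument for S5. Our one substantial step is:
\[
\M\text{ is faithful}\quad\Longrightarrow\quad\M\otimes\U\text{ is faithful}.
\]
The truth lemma can therefore be proved for all faithful models together.

The saving comes from asking for a witness for \emph{one formula} at a time, whereas step~1 needs a predecessor for a \emph{whole maximal consistent set}. The axioms turn a formula $\hK_i\phi$ after a move into a formula $\hK_i\psi$ before the move, and $\M$ already contains a witness for the latter. So no new consistent set has to be constructed.

\subsection{Related work}

\begin{itemize}
\item The framework, the proof system and the axiomatization theorem are due to \citet{LW15}, who follow the method of \citet{WC13} and \citet{WA13}. The routine Propositions~\ref{prop.normal}, \ref{prop.run} and~\ref{prop.sound} below are also theirs, and are proved here to keep the paper self-contained. Our canonical game is the game induced by their canonical model. What changes is the completeness argument.
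\item The closest precedent for that argument is the completeness proof of \citet{BGHP09} for public announcements under protocols, extended to event models by \citet{HY09}. There histories are labelled by maximal consistent sets, the next label is obtained by stripping off an action modality, and knowledge at a history is traced back to the initial model. We borrow the labelling and the idea of finding witnesses before the move. Stating faithfulness as an invariant lets us treat a single update, with no calculation along histories.
\item \citet[Theorem~2.1]{YLW15} prove a direct truth lemma, over a family of models, for a related single-agent logic with non-deterministic actions. They too avoid bisimulation. They show that the update of a canonical epistemic class equals another such class, and this still takes the predecessor construction of step~1.
\item \citet{BD15} prove a direct truth lemma for arbitrary public announcement logic, using a tailored order on formulas and a case analysis of what follows an announcement. Here the subformula order suffices.
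\item Equivalence~\eqref{eq.exchange} below is a variant of the action--knowledge axiom of \citet{BMS98}. Faithfulness is modelled on the existence lemma and on the coherent and saturated networks of modal completeness theory \citep[Chapter~4]{BRV01}.
\end{itemize}

\paragraph{Structure of the paper} Sections~\ref{sec.rules}--\ref{sec.lang} recall the games, their runs and the two semantics. Section~\ref{sec.axiom} gives the proof system and proves the theorem; the new argument is in Section~\ref{sec.comp}. Section~\ref{sec.con} concludes. We assume only Lindenbaum's lemma and the Boolean properties of maximal consistent sets.

\section{Games and players}\label{sec.rules}

Fix a finite non-empty set $\Ag$ of players, a finite non-empty set $\Act=\biguplus_{i\in\Ag}A_i$ of actions, and a finite set $\BP$ of information pieces that contains a piece $p^a$ for each $a\in\Act$. Fix also an \emph{observation model} $\U$, which consists of an equivalence relation $\tot_i$ on $\Act$ for each player $i$.

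\begin{definition}[Game structure]
A \emph{game structure} $\G=\lr{S,R,O}$ consists of a non-empty set $S$ of states, a partial function $R:S\times\Act\to S$ and a function $O:S\times\Ag\to2^{\BP}$. Writing $e(s)=\{a\mid R(s,a)\text{ is defined}\}$, we require for every $s\in S$:
\begin{description}
\item[(G1)] $e(s)\subseteq A_i$ for some player $i$;
\item[(G2)] for all $i$ and all $a\in A_i$, $p^a\in O(s,i)$ iff $a\in e(s)$.
\end{description}
\end{definition}

\begin{definition}[Epistemic model]
An \emph{epistemic model} $\M=(W,f,\sim,V)$ over $\G$ consists of a set $W$ of worlds, a function $f:W\to S$, the valuation $V(w,i)=O(f(w),i)$, and equivalence relations $\sim_i$ on $W$ such that $w\sim_i v$ implies $V(w,i)=V(v,i)$.
\end{definition}

We allow $W$ to be empty so that the next operation is total. This has no effect on validity.

\begin{definition}[Product update]
The model $\M\otimes\U=(W',f',\sim',V')$ is given by
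\[
W'=\{(w,a)\mid w\in W,\ a\in e(f(w))\},\qquad f'(w,a)=R(f(w),a),\qquad V'(x,i)=O(f'(x),i),
\]
\begin{equation}\label{eq.product}
(w,a)\sim'_i(v,b)\iff w\sim_i v,\ \ a\tot_i b\ \text{ and }\ V'((w,a),i)=V'((v,b),i).
\end{equation}
\end{definition}

Each $\sim_i'$ is an intersection of three equivalence relations, the last being agreement on $V'(\cdot,i)$. Hence $\M\otimes\U$ is again an epistemic model over $\G$.

\section{Runs}\label{sec.runs}

The notions of this section serve for soundness and for the epistemic temporal part of the theorem. Completeness for the dynamic semantics does not depend on them.

\begin{definition}[Normal model]
An \emph{epistemic temporal model} $\N=(W,\sim,\to,V)$ consists of a non-empty set $W$, equivalence relations $\sim_i$ and binary relations $\rel{a}$ on $W$, and a function $V:W\times\Ag\to2^\BP$. Let $Act(x)=\{a\mid x\rel{a}y\text{ for some }y\}$. The model is \emph{normal} if the following hold for all worlds, players and actions:
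\begin{description}
\item[(Nm)] if $x\sim_i x'$, $x\rel{a}y$, $x'\rel{b}y'$, $a\tot_i b$ and $V(y,i)=V(y',i)$, then $y\sim_i y'$;
\item[(Pr)] if $x\rel{a}y\sim_i y'$, then $x\sim_i x'\rel{b}y'$ for some $x'$ and some $b\tot_i a$;
\item[(Det)] $x$ has at most one $\rel{a}$-successor;
\item[(Exturn)] $Act(x)\subseteq A_j$ for some player $j$;
\item[(Info)] if $a\in A_i$, then $p^a\in V(x,i)$ iff $a\in Act(x)$;
\item[(Ke)] if $x\sim_i y$, then $V(x,i)=V(y,i)$.
\end{description}
\end{definition}

\begin{definition}[Run model]
For a non-empty epistemic model $\M$, let $\M_0=\M$ and $\M_{k+1}=\M_k\otimes\U$. The \emph{run model} $\F(\M)$ is the disjoint union of the layers $\M_k$, with their epistemic relations and valuations, together with a transition $x\rel{a}(x,a)$ for each $k$ and each world $(x,a)$ of $\M_{k+1}$.
\end{definition}

\begin{proposition}\label{prop.normal}
Every run model is normal.
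\end{proposition}
\begin{proof}
Epistemically related worlds lie in the same layer, so (Nm) and (Pr) follow from the two directions of~\eqref{eq.product}. The only possible $\rel{a}$-successor of $x$ is $(x,a)$, which gives (Det). If $s$ is the game state of $x$, then $Act(x)=e(s)$, so (G1) and (G2) give (Exturn) and (Info). Finally, (Ke) holds because each layer is an epistemic model.
\end{proof}

\section{Language and semantics}\label{sec.lang}

The formulas of \LDEL\ are generated by
\[
\phi::=\top\mid p_i\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid[a]\phi\qquad(p\in\BP,\ i\in\Ag,\ a\in\Act).
\]
Besides the usual Boolean abbreviations, including $\bot=\neg\top$, we put $\hK_i\phi=\neg\K_i\neg\phi$, $\lr{a}\phi=\neg[a]\neg\phi$ and $\ax{TURN}_i=\bigvee_{a\in A_i}\lr{a}\top$. The \emph{$i$-description} of a set $B\subseteq\BP$ is the formula $\bigwedge_{p\in B}p_i\land\bigwedge_{p\in\BP\setminus B}\neg p_i$.

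The \emph{dynamic semantics} $\vDash$ on epistemic models has the classical Boolean clauses and:
\[
\begin{array}{|rcl|}
\hline
\M,w\vDash p_i&\Leftrightarrow&p\in V(w,i)\\
\M,w\vDash\K_i\phi&\Leftrightarrow&\M,v\vDash\phi\text{ for all }v\sim_i w\\
\M,w\vDash[a]\phi&\Leftrightarrow&a\in e(f(w))\text{ implies }\M\otimes\U,(w,a)\vDash\phi\\
\hline
\end{array}
\]
The \emph{static semantics} $\Vdash$ on epistemic temporal models differs only in the last clause: $\N,x\Vdash[a]\phi$ iff $\N,y\Vdash\phi$ whenever $x\rel{a}y$.

We write $\Gamma\vDash\phi$ if, in every epistemic model over every game structure, $\phi$ is true at each world where all of $\Gamma$ is true. We write $\Gamma\Vdash\phi$ for the corresponding notion over normal models.

\begin{proposition}\label{prop.run}
For every world $x$ of $\M_k$ and every $\phi$, we have $\M_k,x\vDash\phi$ iff $\F(\M),x\Vdash\phi$.
\end{proposition}
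\begin{proof}
Use induction on $\phi$, for all $k$ and $x$ together. Both semantics use the valuation and the epistemic relations of $\M_k$ at $x$. For $[a]\psi$, both evaluate $\psi$ at the world $(x,a)$ of $\M_{k+1}$ if it exists, and both make the formula true otherwise.
\end{proof}

\section{The axiomatization}\label{sec.axiom}

\subsection{The system \SIG}

The system of \citet{LW15} has the following axioms. Here $\Box$ ranges over the modalities $\K_i$ and $[a]$, and $\delta$ ranges over the $i$-descriptions.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
\ax{TAUT}&all instances of propositional tautologies\\
\ax{DIST}&$\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$\\
\ax{T}&$\K_i\phi\to\phi$\\
\ax{4}&$\K_i\phi\to\K_i\K_i\phi$\\
\ax{5}&$\neg\K_i\phi\to\K_i\neg\K_i\phi$\\
\ax{NM}&$\hK_i\lr{b}(\phi\land\delta)\to[a](\delta\to\hK_i\phi)$, for $a\tot_i b$\\
\ax{PR}&$\lr{a}\hK_i\phi\to\bigvee_{b:\,a\tot_i b}\hK_i\lr{b}\phi$\\
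\ax{DET}&$\lr{a}\phi\to[a]\phi$\\
\ax{EXTURN}&$\ax{TURN}_i\to\bigwedge_{j\neq i}\neg\ax{TURN}_j$\\
\ax{INFO}&$\lr{a}\top\leftrightarrow p^a_i$, for $a\in A_i$\\
\ax{KE}&$(p_i\to\K_ip_i)\land(\neg p_i\to\K_i\neg p_i)$\\
\hline
\end{tabular}
\end{center}
Its rules are modus ponens and necessitation (from $\phi$ infer $\Box\phi$). We write $\Gamma\vdash\phi$ if $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$, and call $\Gamma$ \emph{consistent} if $\Gamma\nvdash\bot$.

\begin{proposition}[Soundness]\label{prop.sound}
If $\Gamma\vdash\phi$, then $\Gamma\Vdash\phi$.
\end{proposition}
\begin{proof}
It suffices to show that all theorems are valid on normal models. Since $\Vdash$ is a Kripke semantics and each $\sim_i$ is an equivalence relation, the first five axioms are valid and the rules preserve validity. The last four axioms are immediate from the normality conditions of the same names.

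For \ax{PR}, suppose that $x\rel{a}y\sim_i y'$ and $\phi$ holds at $y'$. By (Pr), $\hK_i\lr{b}\phi$ holds at $x$ for some $b\tot_i a$. For \ax{NM}, suppose that $x\sim_i x'\rel{b}y'$ with $\phi\land\delta$ true at $y'$, and that $x\rel{a}y$ with $\delta$ true at $y$. Then $V(y,i)=V(y',i)$, so $y\sim_i y'$ by (Nm), and $\hK_i\phi$ holds at $y$.
\end{proof}

In particular \SIG\ is consistent, since a single world with no transitions and empty valuation is a normal model.

\subsection{Completeness}\label{sec.comp}

For a maximal consistent set $s$ and a modality $\Box$, put
\[
s/\Box=\{\phi\mid\Box\phi\in s\}.
\]
By necessitation and \ax{DIST}, this set contains all theorems and is closed under modus ponens. It is therefore closed under $\vdash$.

Moreover, $s/[a]$ contains $\phi$ or $\neg\phi$ for every $\phi$: if $[a]\neg\phi\notin s$, then $\lr{a}\phi\in s$, and so $[a]\phi\in s$ by \ax{DET}. Thus $s/[a]$ is either a maximal consistent set or the set of all formulas.

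\begin{definition}[Canonical game]
Let $\G^c=\lr{S,R,O}$, where $S$ is the set of maximal consistent sets, $O(s,i)=\{p\mid p_i\in s\}$, and $R(s,a)$ is $s/[a]$ if this set is consistent and is undefined otherwise.
\end{definition}

The two alternatives for $s/[a]$ give at once
\begin{align}
[a]\phi\in s&\iff a\in e(s)\text{ implies }\phi\in R(s,a),\label{eq.box}\\
\lr{a}\phi\in s&\iff a\in e(s)\text{ and }\phi\in R(s,a).\label{eq.dia}
\end{align}
In particular, $a\in e(s)$ iff $\lr{a}\top\in s$. Hence \ax{EXTURN} gives (G1) and \ax{INFO} gives (G2), so $\G^c$ is a game structure.

\begin{definition}[Faithful model]
An epistemic model $(W,f,\sim,V)$ over $\G^c$ is \emph{faithful} if, for all $w\in W$, all players $i$ and all formulas $\phi$,
\[
\hK_i\phi\in f(w)\iff\phi\in f(v)\text{ for some }v\sim_i w.
\]
\end{definition}

The standard construction for S5 supplies a first faithful model.

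\begin{lemma}\label{lem.base}
Let $\M^c=(S,\mathrm{id},\sim,O)$, where $s\sim_i t$ iff $s/\K_i=t/\K_i$. Then $\M^c$ is a faithful epistemic model over $\G^c$.
\end{lemma}
\begin{proof}
By \ax{KE} and \ax{T}, $p_i\in s$ iff $p_i\in s/\K_i$. So $s\sim_i t$ implies $O(s,i)=O(t,i)$, and $\M^c$ is an epistemic model.

Note that $\hK_i\phi\in s$ iff $\neg\phi\notin s/\K_i$. If $\phi\in t$ and $t\sim_i s$, then \ax{T} gives $\neg\phi\notin t/\K_i=s/\K_i$. Conversely, suppose that $\neg\phi\notin s/\K_i$. As $s/\K_i$ is closed under $\vdash$, the set $(s/\K_i)\cup\{\phi\}$ is consistent, and so extends to some $t\in S$. If $\K_i\psi\in s$, then $\K_i\psi\in s/\K_i\subseteq t$ by \ax{4}. If $\K_i\psi\notin s$, then $\neg\K_i\psi\in s/\K_i\subseteq t$ by \ax{5}. Hence $t\sim_i s$.
\end{proof}

We come to the main step.

\begin{lemma}[Update lemma]\label{lem.update}
If $\M$ is faithful, then so is $\M\otimes\U$.
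\end{lemma}
\begin{proof}
Fix a world $(w,a)$ of $\M\otimes\U=(W',f',\sim',V')$, a player $i$ and a formula $\phi$. Put $s=f(w)$ and $t=f'(w,a)=s/[a]$. Let $\delta$ be the $i$-description of $O(t,i)$, so that a state $u\in S$ contains $\delta$ iff $O(u,i)=O(t,i)$. We first check that
\begin{equation}\label{eq.exchange}
\hK_i\phi\in t\iff\hK_i\lr{b}(\phi\land\delta)\in s\text{ for some }b\tot_i a.
\end{equation}
From right to left, \ax{NM} puts $\delta\to\hK_i\phi$ in $s/[a]=t$, and $\delta\in t$. From left to right, \ax{KE} puts each conjunct of $\delta$ in $t/\K_i$. This set is closed under $\vdash$ and omits $\neg\phi$, so it omits $\neg(\phi\land\delta)$. That is, $\hK_i(\phi\land\delta)\in t$. Then $\lr{a}\hK_i(\phi\land\delta)\in s$ by~\eqref{eq.dia}, and \ax{PR} gives the right-hand side.

Applying the faithfulness of $\M$ to the right-hand side of~\eqref{eq.exchange}, we obtain
\begin{align*}
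\hK_i\phi\in f'(w,a)
&\iff\lr{b}(\phi\land\delta)\in f(v)\text{ for some }v\sim_i w\text{ and }b\tot_i a\\
&\iff\phi\land\delta\in f'(v,b)\text{ for some }(v,b)\in W'\text{ with }v\sim_i w\text{ and }b\tot_i a\\
&\iff\phi\in f'(v,b)\text{ for some }(v,b)\sim'_i(w,a).
\end{align*}
The second line is~\eqref{eq.dia}. The third is~\eqref{eq.product}, because $\delta\in f'(v,b)$ iff $V'((v,b),i)=V'((w,a),i)$.
\end{proof}

Faithfulness concerns membership in the sets $f(w)$ and does not mention truth. This is why it does no harm that $\lr{b}(\phi\land\delta)$ is longer than $\phi$: the update lemma is available for all formulas before the following induction begins.

\begin{lemma}[Truth lemma]\label{lem.truth}
For every formula $\phi$, every faithful model $\M$ and every world $w$ of $\M$,
\[
\M,w\vDash\phi\iff\phi\in f(w).
\]
\end{lemma}
\begin{proof}
Use induction on $\phi$, for all faithful models together. The case of $p_i$ is the definition of $O$, and the Boolean cases hold because $f(w)$ is maximal consistent.

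For $\K_i\psi$, the induction hypothesis says that $\M,w\nvDash\K_i\psi$ iff $\neg\psi\in f(v)$ for some $v\sim_i w$. By faithfulness this holds iff $\hK_i\neg\psi\in f(w)$, that is, iff $\K_i\psi\notin f(w)$.

For $[a]\psi$, Lemma~\ref{lem.update} lets us apply the induction hypothesis for $\psi$ in $\M\otimes\U$. So $\M,w\vDash[a]\psi$ iff $a\in e(f(w))$ implies $\psi\in R(f(w),a)$. By~\eqref{eq.box}, this holds iff $[a]\psi\in f(w)$.
\end{proof}

\begin{theorem}\label{thm.main}
Let $\Ag$, $\Act$ and $\BP$ be finite sets as in Section~\ref{sec.rules}, and let $\U$ be any observation model. Then \SIG\ is sound and strongly complete, both for epistemic models over arbitrary game structures and for normal epistemic temporal models. That is, for every set $\Gamma\cup\{\phi\}$ of \LDEL\ formulas,
\[
\Gamma\vdash\phi\iff\Gamma\Vdash\phi\iff\Gamma\vDash\phi.
\]
\end{theorem}
\begin{proof}
The first condition implies the second by Proposition~\ref{prop.sound}. The second implies the third by Propositions~\ref{prop.normal} and~\ref{prop.run}, with $k=0$. Finally, if $\Gamma\nvdash\phi$, extend $\Gamma\cup\{\neg\phi\}$ to a maximal consistent set $s$. By Lemmas~\ref{lem.base} and~\ref{lem.truth}, all of $\Gamma$ is true at $\M^c,s$ and $\phi$ is false there. So $\Gamma\nvDash\phi$.
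\end{proof}

The case $\Gamma=\emptyset$ gives the main theorem of \citet[Theorem~33]{LW15}, together with their completeness theorem for normal models (Theorem~32) and the coincidence of the two notions of validity (Theorem~27).

\section{Conclusions}\label{sec.con}

Completeness of \SIG\ comes down to the canonical model for S5 and the fact that one update preserves faithfulness. Each group of axioms has a single task: \ax{DET}, \ax{EXTURN} and \ax{INFO} make the maximal consistent sets into a game, \ax{T}, \ax{4} and \ax{5} provide a faithful model, and \ax{NM} and \ax{PR} carry faithfulness across a move. In the last two steps, \ax{KE} ties knowledge to the information supplied by the game. The agreement of dynamic and static validity, which the original proof needs in advance, becomes a consequence.

The argument depends on determinism, which lets us read off the successor of a state as $s/[a]$, and on the finiteness of $\BP$ and $\Act$, which makes \ax{NM} and \ax{PR} finite formulas. All of these assumptions belong to the original theorem. We have not examined whether faithfulness is also a useful invariant for updates without perfect recall.

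\begin{thebibliography}{9}

\bibitem[Balbiani and van Ditmarsch(2014)]{BD15}
Balbiani, P. and van Ditmarsch, H. (2014).
A simple proof of the completeness of APAL. arXiv:1409.2612.

\bibitem[Baltag et~al.(1998)]{BMS98}
Baltag, A., Moss, L.~S. and Solecki, S. (1998).
The logic of public announcements, common knowledge, and private suspicions.
In \emph{Proceedings of TARK 1998}, pages 43--56.

\bibitem[van Benthem et~al.(2009)]{BGHP09}
van Benthem, J., Gerbrandy, J., Hoshi, T. and Pacuit, E. (2009).
Merging frameworks for interaction.
\emph{Journal of Philosophical Logic}, 38(5):491--526.

\bibitem[Blackburn et~al.(2001)]{BRV01}
Blackburn, P., de Rijke, M. and Venema, Y. (2001).
\emph{Modal Logic}. Cambridge University Press.

\bibitem[Hoshi and Yap(2009)]{HY09}
Hoshi, T. and Yap, A. (2009).
Dynamic epistemic logic with branching temporal structures.
\emph{Synthese}, 169(2):259--281.

\bibitem[Li and Wang(2015)]{LW15}
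Li, K. and Wang, Y. (2015).
From rules to runs: A dynamic epistemic take on imperfect information games. arXiv:1512.02078.

\bibitem[Wang and Aucher(2013)]{WA13}
Wang, Y. and Aucher, G. (2013).
An alternative axiomatization of DEL and its applications.
In \emph{Proceedings of IJCAI 2013}, pages 1139--1145.

\bibitem[Wang and Cao(2013)]{WC13}
Wang, Y. and Cao, Q. (2013).
On axiomatizations of public announcement logic.
\emph{Synthese}, 190(S1):103--134.

\bibitem[Yu et~al.(2015)]{YLW15}
Yu, Q., Li, Y. and Wang, Y. (2015).
A dynamic epistemic framework for conformant planning.
In \emph{Proceedings of TARK 2015}. arXiv:1606.07528.

\end{thebibliography}

\end{document}
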